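# The Cost of Pooling Labels Linearly in Neural Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The posterior mean of a Gaussian process (GP) is linear in the labels, and its variance ignores them. We ask whether a neural process of limited width should be built the same way. For squared-exponential and other rapidly decaying spectra on the torus, we study mean-pooled representations of dimension $\gamma m$, where $m$ is the effective dimension of the GP. For encoders affine in the labels and $1<\gamma<2$, the optimal predictive Kullback–Leibler (KL) divergence converges to $\frac{2-\gamma}{2}\,\mathbb E\log(1+\kappa Z^2)$, where $\kappa$ is the signal-to-noise ratio and $Z$ is standard normal. Hiding the labels from the variance raises this to exactly $\frac{2-\gamma}{2}\log(1+\kappa)$. Nonlinear encoders do strictly better at every noise level, and exponentiating the labels gives at most $\frac{2-\gamma}{2}$ however large $\kappa$ is. Over all encoders, under a mild Lipschitz condition on the decoder, the divergence can vanish exactly when $\gamma\ge2$. As $\gamma\downarrow1$, the least possible worst-case inflation of the error variance is exactly $e$, and the exponential encoder attains it.

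## 1 Introduction

Gaussian process regression (Rasmussen and Williams, 2005) has a closed-form posterior whose direct computation is cubic in the number $n$ of observations. Neural processes (Garnelo et al., 2018a,b) avoid this computation. They encode each observation as a vector in $\mathbb R^d$, average the vectors, and decode a prediction from the average.

Young (2026a) bounds the KL divergence between the two predictives for encoders that are affine in the labels. One term of that bound, called label contamination, measures how much the predicted variance depends on the labels. Since the exact variance has no such dependence, that paper recommends computing the variance from locations alone when the data come from a fixed GP prior. It also recommends pooling second-order features.

Affine encoders and location-only variances both copy a property of the exact posterior. The best approximation under a width constraint need not share either property. We ask how the labels should enter the *best* neural process of a given width, and what is lost by copying the GP.

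Earlier width bounds address other questions. Wagstaff et al. (2019) treat arbitrary set functions. Young (2026b) studies exact representability of GP posteriors and approximation at fixed context locations. Burt et al. (2020) count inducing variables, but their approximation has access to all pairwise products of its features. For $m$ features, pooling these products and the labels takes $m(m+3)/2$ coordinates. For Fourier features in $d_x$ dimensions, the Toeplitz structure used by Greengard et al. (2022) reduces this to about $(1+2^{d_x})m$. The closest statistical precedent is a classical fact about particular regression estimators: using the known design density in place of the empirical one adds $f(x)^2$ to the noise variance (Jones et al., 1994; see also An and Owen, 2001). Tepedelenlioğlu and Narasimhamurthy (2010) use sums of complex exponentials of the observations to estimate a scalar location. To our knowledge, the optimization over all pooled encoders considered here is new.

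We prove four results: (i) the exact limiting KL divergence of the best affine encoder at every width above $m$; (ii) the exact, strictly positive price of a location-only variance below width $2m$; (iii) that $2m$ is the sharp width for vanishing divergence in every input dimension, and that between $m$ and $2m$ nonlinear encoders beat affine ones by a margin that is unbounded as the noise decreases; and (iv) that near width $m$ the optimal worst-case variance inflation is exactly $e$.

## 2 Setup

### 2.1 Gaussian Process

Let $\mathcal X=(\mathbb R/\mathbb Z)^{d_x}$ carry the uniform measure, and let $f\sim\mathcal{GP}(0,k)$. The context $C=\{(x_i,y_i)\}_{i=1}^n$ has independent uniform locations $X=(x_i)$ and labels $y_i=f(x_i)+\epsilon_i$ with independent Gaussian noise. We measure labels in units of the noise standard deviation. Thus $\epsilon_i\sim\mathcal N(0,1)$, and $\kappa=k(x,x)$ is the signal-to-noise ratio. Throughout, $Z$ is a standard normal variable.

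**Assumption 1.** The kernel is $k(x,x')=\sum_{j\in\mathbb Z^{d_x}}\lambda_je^{2\pi i j\cdot(x-x')}$, with $\lambda_j=\lambda_{-j}>0$ and $\log(1/\lambda_j)\sim c|j|^\beta$ as $|j|\to\infty$, for some $c,\beta>0$.

The periodized squared-exponential kernel has $\beta=2$. The effective dimension is
$$m=\#\{j:\lambda_j\ge1/n\}=\Theta\big((\log n)^{d_x/\beta}\big).$$
Put $R=(c^{-1}\log n)^{1/\beta}$, and let $V_a$ be the space of real trigonometric polynomials with frequencies $|j|\le aR$. Then $\dim V_a\sim a^{d_x}m$.

As in Young (2026a), the reference predictive $p_{\rm GP}=\mathcal N(\mu_{\rm GP},\sigma^2_{\rm GP})$ is the posterior of $f(x_*)$ at a target $x_*$.

### 2.2 Neural Process

**Definition 1 (Mean-Pooled Neural Process).** A neural process of width $d$ consists of a measurable encoder $h:\mathcal X\times\mathbb R\to\mathbb R^d$, the representation $r_C=\frac1n\sum_ih(x_i,y_i)$, and measurable heads $\hat\mu,\hat\sigma$ with $\hat\mu(r,\cdot)\in L^2(\mathcal X)$. It predicts
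$$p_{\rm NP}=\mathcal N\big(\hat\mu(r_C,x_*),\ \hat\sigma^2(r_C,x_*)\big).$$
The encoder is *affine* if $h(x,y)=\phi(x)+\psi(x)y$. The variance is *location-only* if $\hat\sigma(r_C,x_*)$ is a function of $(X,x_*)$.

Every pooled coordinate counts toward $d$, whichever head reads it. The definition includes the latent neural processes (LNPs) of Young (2026a), which have a Gaussian latent and a linear decoder. Our constructions have that form. We allow a different network for each $n$.

**Assumption 2 (Regularity).** There are a constant $B$ and a sequence $L_n=n^{o(1)}$ such that $\|h(x,y)\|\le L_ne^{B|y|}$, both heads are $L_n$-Lipschitz in $r$, and $\hat\sigma\ge1/(L_n\sqrt n)$.

**Remark 1.** Lower bounds need a condition of this kind, since one real coordinate read with unlimited precision can store a histogram of the context (Zaheer et al., 2017). The floor on $\hat\sigma$ shrinks with $n$ because $\sigma^2_{\rm GP}$ has scale $m/n$.

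### 2.3 Predictive KL Divergence

Let $\mathcal K_n=\mathbb E\,\mathrm{KL}(p_{\rm GP}\|p_{\rm NP})$, averaged over the context and a uniform target. Define
$$\mathsf K(\gamma)=\inf\ \limsup_{n\to\infty}\mathcal K_n ,$$
where the infimum runs over regular sequences with $\limsup d/m\le\gamma$. Let $\mathsf K_{\rm aff}(\gamma)$ be the same infimum over affine encoders, and $\mathsf K_{\rm loc}(\gamma)$ the infimum over affine encoders with a location-only variance. Our lower bounds also hold for $\liminf\mathcal K_n$.

## 3 The Cost of Affine Encoders

### 3.1 Label and Density Channels

A local sum of labels fluctuates for two reasons: the labels are noisy, and the number of nearby points is random. The second fluctuation is multiplied by $f(x)$. It can be cancelled by also pooling the local number of points, as the density channel of Gordon et al. (2020) does, but this doubles the width.

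Suppose that only $g(y)$ is pooled, with no density channel. Put
$$G(t)=\mathbb E\,g(t+Z),\qquad \rho_g(t)=\frac{\mathbb E\,g(t+Z)^2}{G'(t)^2}\ \ge 1 .$$
The ratio $\rho_g(f(x))$ will be the factor by which the error variance at $x$ increases. We use three choices, with $0<b\le1$:
$$\rho_{y}(t)=1+t^2,\qquad \rho_{\exp}(t)=e,\qquad \rho_{\sinh(by)/b}(t)=\frac{\sinh(b^2)+\cosh(b^2)\tanh^2(bt)}{b^2}. \tag{1}$$

**Proposition 1 (Partial Density Channel).** Let $g$ be one of these functions, $\omega\in[0,1]$ and $a>1$. There is a regular sequence of LNPs with $d/m\to(1+\omega)a^{d_x}$ and
$$\limsup_n\mathcal K_n\le\frac{d_x}2\log a+\frac{1-\omega}2\,\mathbb E\log\rho_g(\sqrt\kappa Z). \tag{2}$$
With a variance that depends only on the target, (2) holds with $\log\mathbb E$ in place of $\mathbb E\log$. The encoder is affine when $g(y)=y$.

*Proof sketch.* Pool the labels and their density on a region of measure $\omega$, and pool only $g(y)$ elsewhere. Invert the expected representation to get a pilot estimate, then correct it with the density channel. Appendix A.2 gives the complete argument.

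### 3.2 Label Contamination

No affine encoder improves on this construction.

**Theorem 1 (Exact Affine Tradeoff).** For every $\gamma>1$,
$$\mathsf K_{\rm aff}(\gamma)=\frac{(2-\gamma)_+}{2}\,\mathbb E\log(1+\kappa Z^2),\qquad \mathsf K_{\rm loc}(\gamma)=\frac{(2-\gamma)_+}{2}\,\log(1+\kappa).$$

*Proof sketch.* The location density and the label-weighted density have about $2m$ relevant modes, so about $(2-\gamma)m$ directions are invisible to the encoder. If they account for a fraction $t_x$ of the modes near $x$, the error variance there is inflated by a factor stochastically at least $1+t_xf(x)^2$. Concavity of the logarithm makes $t_x\in\{0,1\}$ optimal. See Appendices A.3 and A.4.

**Remark 2.** For $1<\gamma<2$, Jensen's inequality gives $\mathsf K_{\rm aff}<\mathsf K_{\rm loc}$. An optimal affine neural process therefore *must* have a label-dependent variance, although the prior is fixed and known. Its mean is less accurate where $|f|$ is large, and a calibrated variance has to report this. As $\kappa\to\infty$, the price of hiding the labels tends to $-\frac{2-\gamma}2\mathbb E\log Z^2\approx0.635\,(2-\gamma)$ nats per target.

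## 4 Nonlinear Encoders

### 4.1 The Width Threshold

**Theorem 2 (General Encoders).** We have $\mathsf K(\gamma)=\infty$ for $\gamma<1$ and $\mathsf K(\gamma)=0$ for $\gamma\ge2$. For $1<\gamma<2$,
$$\frac{2-\gamma}{8}\ \mathbb P\Big(|Z|>\frac{3}{4\sqrt{\lambda_0}}\Big)\ \le\ \mathsf K(\gamma)\ \le\ \frac{2-\gamma}{2}.$$
The upper bound holds with a variance that depends only on the target. In the same range, $\mathsf K(\gamma)<\mathsf K_{\rm aff}(\gamma)$ for every $\kappa>0$.

*Proof sketch.* The upper bounds follow from (1) and Proposition 1. For the lower bound, the span of the encoder coordinates must approximate the likelihood scores at two vertical shifts of $f$. Together these scores span $2m$ dimensions. See Appendix A.5.

**Remark 3.** As the noise decreases for a fixed kernel, $\kappa$ and $\lambda_0$ tend to infinity. The two bounds then differ by a factor tending to four, while $\mathsf K_{\rm aff}(\gamma)$ diverges like $\frac{2-\gamma}2\log\kappa$.

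### 4.2 Optimality of the Exponential Encoder

For a unit vector $v\in L^2(\mathcal X)$, the Cramér–Rao bound for estimating $\langle f,v\rangle$ from the whole context is $1/n$. We compare the neural process with this bound on the modes that the data determine well.

**Definition 2 (Variance Inflation).** A sequence has inflation at most $\Lambda$ if, for every $a<1$, the following holds with probability tending to one over $f$:
$$\mathbb E\big[\langle\hat\mu(r_C,\cdot)-f,\ v\rangle^2\,\big|\,f\big]\le\frac\Lambda n\qquad\text{for all unit }v\in V_a .$$
Let $\mathsf I(\gamma)$ be the infimum of such $\Lambda$ over regular sequences with $\limsup d/m\le\gamma$. Define $\mathsf I_{\rm aff}(\gamma)$ likewise for affine encoders.

**Theorem 3 (The Optimal Inflation Is $e$).** For every kernel satisfying Assumption 1, $\mathsf I(\gamma)\le e$ for all $\gamma>1$, and
$$\lim_{\gamma\downarrow1}\mathsf I(\gamma)=e .$$
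In contrast, $\mathsf I_{\rm aff}(\gamma)=\infty$ for all $\gamma<2$. Both quantities equal $1$ for $\gamma>2$.

*Proof sketch.* Mercer eigenfunctions multiplied by $e^y$ give the upper bound. If the width is close to $m$, counting dimensions produces a single feature that is efficient at any prescribed finite set of label levels. A Hermite expansion shows that such a feature forces $\Lambda\ge(1+1/p)^p$ for every positive integer $p$. See Appendix A.6.

### 4.3 Numerical illustration

Table 1 evaluates the formulas as $\gamma\downarrow1$. For $1<\gamma<2$, multiply each entry by $2-\gamma$. The value $\kappa=20$ is the signal-to-noise ratio of the trained models in Young (2026a).

**Table 1.** Limiting KL divergence in nats per target, computed from Theorems 1 and 2.

| $\kappa$ | Affine, location-only variance | Affine, best variance | Exponential encoder (upper bound) |
|---:|:---:|:---:|:---:|
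| $1$ | 0.35 | 0.27 | 0.50 |
| $20$ | 1.52 | 1.12 | 0.50 |
| $100$ | 2.31 | 1.79 | 0.50 |
| $10^4$ | 4.61 | 3.98 | 0.50 |

## 5 Discussion

Whether a neural process should copy the structure of the GP posterior depends on its width. From width $2m$ onward, an affine encoder with a location-only variance is asymptotically exact, and full second-order pooling is unnecessary. Between $m$ and $2m$, affine encoders are suboptimal, and they lose more if the variance cannot see the labels.

The exponential encoder offers a different way to remove label contamination. Taking the logarithm of a local sum of $e^{y_i}$ turns the count fluctuation into an additive error whose size does not depend on $f$. The variance then has no reason to depend on the labels. In the original units, the encoder pools $e^{y/\sigma_\epsilon}$, so it is a log-sum-exp with temperature equal to the noise standard deviation.

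The results are asymptotic and concern the best network, not the outcome of training. Since $m$ grows only polylogarithmically, convergence may be slow, especially for exponential features at large $\kappa$. The constructions also use the known uniform design, which the larger Toeplitz summary does not need.

Three questions remain. We have not determined $\mathsf K(\gamma)$ exactly for $1<\gamma<2$, and Theorem 3 does not imply that the exponential encoder is optimal for average KL. We do not know $\mathsf I(\gamma)$ inside that interval either. Finally, Matérn spectra have no sharp cutoff and are not covered by our analysis.

## Appendix A Proofs

### A.1 Preliminaries

Unmarked norms are Euclidean or those of $L^2(\mathcal X)$. Let $\Pi_a$ be the orthogonal projection onto $V_a$. When $a$ is fixed, we write $V=V_a$, $\Pi=\Pi_a$ and $M=\dim V=n^{o(1)}$. Assumption 1 gives, for every $a>0$,
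$$\frac Mm\to a^{d_x},\qquad\min_{|j|\le aR}\lambda_j\ge n^{-a^\beta-o(1)},\qquad\sum_{|j|>aR}\sqrt{\lambda_j}\le n^{-a^\beta/2+o(1)}. \tag{3}$$
Bounding the Fourier series term by term shows that $f$ is continuous and $\|f\|_\infty$ is sub-Gaussian. It also shows that $\|f-\Pi f\|_\infty$ is sub-Gaussian at the scale of the last sum in (3).

Call a quantity *negligible* if it is smaller than every power of $1/n$. With $\tau=(\log n)^{2/3}$, the probability that $\|f\|_\infty>\tau$ is negligible, while $e^{O(\tau)}=n^{o(1)}$.

**Dirichlet kernels.** Let $D_x=M^{-1/2}\sum_{|j|\le aR}e^{2\pi ij\cdot(\,\cdot\,-x)}\in V$. For $v\in V$ and any operator $T$ on $V$,
$$\|D_x\|=1,\qquad v(x)=\sqrt M\langle v,D_x\rangle,\qquad\int\langle D_x,TD_x\rangle\,dx=\frac{\operatorname{tr}T}M. \tag{4}$$
The $l$th Fourier coefficient of $D_0^2$ is $M^{-1}\#\{j:|j|,|j-l|\le aR\}$, which tends to $1$. Hence the probability densities $D_x^2$ converge weakly to a point mass at $x$. For any bounded $\chi$ that is continuous at $x$,
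$$\|\chi D_x-\chi(x)D_x\|\to0. \tag{5}$$

**Splitting the prior.** When $a<1$, fix $0<\delta<\min\{1-a^\beta,1/5\}$ and put $\eta=n^{-\delta}$. By (3), for large $n$ we can write
$$f=f_0+u,\qquad u\sim\mathcal N\big(0,(n\eta)^{-1}I_V\big). \tag{6}$$
Here $f_0$ is a stationary GP independent of $u$. Its eigenvalues are at most those of $f$, so it obeys the same tail bounds.

**The loss.** Put
$$\Delta=\sqrt{n/m}\,\big(f(x_*)-\hat\mu\big),\qquad U=\frac{n\hat\sigma^2}m,\qquad\mathcal L_n=\tfrac12\mathbb E\big[\log U+\Delta^2/U-1\big].$$
Since $\mathbb E[(f(x_*)-\hat\mu)^2\mid C,x_*]=\sigma^2_{\rm GP}+(\mu_{\rm GP}-\hat\mu)^2$, the Gaussian KL formula gives
$$\mathcal K_n=\mathcal L_n-\tfrac12\mathbb E\log(n\sigma^2_{\rm GP}/m). \tag{7}$$
The last term does not depend on the network. We show at the end of A.2 that it tends to zero.

### A.2 Proof of Proposition 1 (Partial Density Channel)

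Fix $a>1$ and let $A=[0,\omega)\times(\mathbb R/\mathbb Z)^{d_x-1}$.

**Density features.** We use the trace argument of Landau (1967). The operator $T_A=\Pi1_A\Pi=M\int_AD_x\otimes D_x\,dx$ on $V$ has spectrum in $[0,1]$ and trace $\omega M$. By (5),
$$\operatorname{tr}(T_A-T_A^2)=M\int_A\int_{A^c}D_x(x')^2\,dx'\,dx=o(M).$$
Let $Q$ be its spectral projection for $[\frac12,1]$. Then $\operatorname{tr}|T_A-Q|\le2\operatorname{tr}(T_A-T_A^2)$, so
$$\operatorname{rank}Q=(\omega+o(1))M,\qquad\int_A\|(I-Q)D_x\|^2dx\to0. \tag{8}$$

**The encoder.** Let $g_x(y)=y$ for $x\in A$ and $g_x=g$ otherwise, with associated functions $G_x$ and $\rho_x$. For a function $v$ on $\mathcal X$, write $G(v)$ for $x\mapsto G_x(v(x))$, and similarly $G'(v)$ and $\rho(v)$. Set
$$h(x,y)=\sqrt M\,\big(g_x(y)D_x,\ QD_x\big)\in V\times\operatorname{range}Q.$$
This has the stated width. Write $r_C=(r_1,r_2)$. Given $f$, the vectors $\zeta=r_1-\Pi G(f)$ and $\xi=r_2-Q1$ are centered sample means.

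**The heads.** Let $\tilde G_x$ agree with $G_x$ on $[-\tau,\tau]$ and continue linearly with matching slopes. Its derivative lies between $n^{-o(1)}$ and $n^{o(1)}$ and is $n^{o(1)}$-Lipschitz. The map $\Psi(v)=\Pi\tilde G(v)$ on $V$ is the gradient of a strongly convex function. It is therefore a bijection with an $n^{o(1)}$-Lipschitz inverse. (For exponential $G$, inverting it is the moment matching of Barron and Sheu, 1991.)

Let $\tilde f$ be $\Psi^{-1}(r_1)$ clipped pointwise to $[-\tau,\tau]$, and set
$$\hat f=\Psi^{-1}\big(r_1-\Pi[G(\tilde f)\xi]\big),\qquad\hat\mu=\hat f(x_*),\qquad\hat\sigma^2=\frac Mn\int D_{x_*}^2\,\rho(\tilde f).$$
Every context has $\|\xi\|\le2\sqrt M$, so we may project $\xi$ onto that ball before using it. The heads then satisfy Assumption 2. This is the LNP with latent $z\sim\mathcal N(\hat f,\,n^{-1}\Pi\rho(\tilde f)\Pi)$ in $V$ and decoder $z\mapsto z(x_*)$. Adding decoder noise of variance $n^{-2}$ changes no limit.

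**Linearization.** Write $O_*(s_n)$ for a random quantity whose norm has $L^p$ norm at most $s_nn^{o(1)}$ for each fixed $p$. The Marcinkiewicz–Zygmund inequality gives $\zeta,\xi=O_*(n^{-1/2})$. By (3), for some $\delta_1\in(0,\frac12)$,
$$\|f-\Pi f\|_\infty=O_*(n^{-1/2-\delta_1}),\qquad\Pi G(f)=\Psi(\Pi f)+O_*(n^{-1/2-\delta_1}).$$
Here and below, the event $\|f\|_\infty>\tau$ contributes negligibly, because $e^{\|f\|_\infty}$ has all moments. The Lipschitz bound on $\Psi^{-1}$ shows that $\|\tilde f-f\|_\infty$ and $\|\hat f-f\|_\infty$ are $O_*(n^{-1/2})$.

Let $H=\Pi G'(f)\Pi$, which satisfies $H\succeq e^{-\|f\|_\infty}I$ on $V$. Taylor expansion of $\Psi(\hat f)$ gives
$$H(\hat f-\Pi f)=\zeta-\Pi[G(f)\xi]+O_*(n^{-1/2-\delta_1}).$$
For a unit vector $v\in V$, put $q=H^{-1}v$. Up to a remainder $O_*(n^{-1/2-\delta_1})$ that is uniform in $v$, the error $\langle\hat f-f,v\rangle$ is the centered sample mean of
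$$q(x)g_x(y)-Q[qG(f)](x).$$
Given $f$, this sample mean has variance at most $N(v)/n$, where
$$N(v)=\int q(x)^2\operatorname{Var}\big(g_x(y)\mid x,f\big)\,dx+\big\|(I-Q)[qG(f)]\big\|^2\le\int q^2\,G'(f)^2\rho(f). \tag{9}$$
In particular, $N(v)=O(e^{4\|f\|_\infty})$.

**The limit.** Fix $f$ and $x\notin\partial A$, and take $v=D_x$. By (5), $\|q-D_x/G_x'(f(x))\|\to0$. Hence $N(D_x)\le\rho_g(f(x))+o(1)$ off $A$, while on $A$,
$$N(D_x)=1+f(x)^2\|(I-Q)D_x\|^2+o(1).$$
By (8) and dominated convergence,
$$\mathbb E\int\big(N(D_x)-\rho_x(f(x))\big)_+\,dx\to0 .$$
Moreover, $n\hat\sigma^2/M=\int D_x^2\rho(f)+O_*(n^{-1/2})$. Both $n\hat\sigma^2/M$ and the integral are at least $1$. The integral is $O(1+\|f\|_\infty^2)$ and converges to $\rho_x(f(x))$. Since $\hat f(x)-\Pi f(x)=\sqrt M\langle\hat f-f,D_x\rangle$, we obtain
$$\limsup\mathbb E[\Delta^2/U]\le1,\qquad\mathbb E\log U\to d_x\log a+(1-\omega)\,\mathbb E\log\rho_g(\sqrt\kappa Z).$$
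This proves (2) for $\mathcal L_n$. For a variance depending only on the target, replace $\rho_g$ in the variance head by the constant $\mathbb E\rho_g(\sqrt\kappa Z)$. The same calculation applies.

**The GP variance.** Take $\omega=1$ and let $a\downarrow1$. Since $\mathcal K_n\ge0$, equation (7) gives $\limsup\mathbb E\log(n\sigma^2_{\rm GP}/m)\le0$.

For the reverse bound, take $a<1$ and use (6). Given $X$, all variables are jointly Gaussian, so revealing $f_0$ can only reduce the posterior variance. The posterior precision of $u$ is then the quadratic form $v\mapsto\sum_iv(x_i)^2+n\eta\|v\|^2$. By Cauchy–Schwarz,
$$\sigma^2_{\rm GP}(x)\ge\frac Mn\Big(\eta+\frac1n\sum_iD_x(x_i)^2\Big)^{-1}.$$
Jensen's inequality gives $\mathbb E\log(n\sigma^2_{\rm GP}/m)\ge\log(M/m)-\log(1+\eta)$. Letting $a\uparrow1$, we conclude that for every sequence of networks,
$$\mathcal K_n=\mathcal L_n+o(1). \tag{10}$$
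This completes the proof. $\square$

### A.3 Reduction to the Information in the Encoder

Fix $a<1$, the splitting (6), and a regular sequence with $d=O(m)$. Let $W$ be the span of $1,h_1,\dots,h_d$, modulo null functions. For a bounded function $\bar f$, let $P_{\bar f}$ be the law of $(x,\bar f(x)+Z)$ with $x$ uniform. Define an operator $0\preceq J_{\bar f}\preceq I$ on $V$ by
$$\langle v,J_{\bar f}v\rangle=\big\|\operatorname{proj}_W\big[v(x)(y-\bar f(x))\big]\big\|^2_{L^2(P_{\bar f})}. \tag{11}$$
This is the classical information in a family of moment statistics (Godambe, 1960; Hansen, 1982). Write $J=J_{f_0}$.

We follow the local approach to efficiency bounds (van der Vaart, 1998, Chapter 8). Because the encoder changes with $n$, we need a quantitative central limit theorem.

> **Theorem (Zhai, 2018, Theorem 1.1).** Let $Y_1,\dots,Y_n\in\mathbb R^d$ be i.i.d. with mean zero, covariance $\Sigma$ and $\|Y_i\|\le b$ almost surely. The quadratic Wasserstein distance between $n^{-1/2}\sum_iY_i$ and $\mathcal N(0,\Sigma)$ is at most $5\sqrt d\,b\,(1+\log n)/\sqrt n$.

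**Lemma 1.** On an extended probability space there is a vector $r'$ with
$$\mathbb P\big(\|r_C-r'\|>n^{-3/5}\big)\le n^{-1/5+o(1)},$$
such that, given $(f_0,r')$, the function $u$ is Gaussian with covariance $n^{-1}(J+\eta I)^{-1}$.

*Proof.* Let $\bar h(\bar f)$ and $S(\bar f)$ be the mean and covariance of $h$ under $P_{\bar f}$. Put $\dot hv=\mathbb E_{P_{f_0}}[h\,v(x)(y-f_0(x))]$.

Outside a negligible event, $\|f_0\|_\infty\le\tau$ and $\|u\|_\infty\le n^{-2/5}$. Condition on such a pair. Differentiating the Gaussian density and using the growth bound on $h$ gives
$$\|\bar h(f)-\bar h(f_0)-\dot hu\|\le n^{-4/5+o(1)},\qquad\|S(f)-S(f_0)\|_{\rm op}\le n^{-2/5+o(1)}.$$
The truncated encoder $h\,1\{|y|\le3\tau\}$ is bounded by $n^{o(1)}$. Truncation changes the mean and covariance negligibly, and changes $r_C$ negligibly in $L^2$. Zhai's theorem therefore couples $r_C$ to $\bar h(f)+n^{-1/2}S(f)^{1/2}\mathbf Z$ with $L^2$ error $n^{-1+o(1)}$, where $\mathbf Z$ is conditionally standard Gaussian in $\mathbb R^d$. On the exceptional event, draw $\mathbf Z$ independently. Then $\mathbf Z$ is independent of $(f_0,u)$.

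Set
$$r'=\bar h(f_0)+\dot hu+n^{-1/2}S(f_0)^{1/2}\mathbf Z .$$
Since $\|S^{1/2}-S'^{1/2}\|_{\rm op}\le\|S-S'\|_{\rm op}^{1/2}$, the conditional $L^2$ distance from $r_C$ to $r'$ is at most $n^{-7/10+o(1)}$. Markov's inequality gives the first claim.

Given $f_0$, the vector $r'$ is a linear Gaussian observation of $u$. Cauchy–Schwarz shows that the range of $\dot h$ lies in that of $S(f_0)$, and (11) says that $\dot h^\top S(f_0)^+\dot h=J$. The posterior precision is therefore $nJ+n\eta I$. $\square$

Define
$$\Gamma(x)=\min\big\{\langle D_x,(J+\eta I)^{-1}D_x\rangle,\ \log n\big\}\ \ge\ (1+\eta)^{-1}.$$

**Lemma 2.**

(a) $\mathcal K_n\ge\frac12\int\mathbb E\log\Gamma(x)\,dx+\frac{d_x}2\log a-o(1)$.

(b) For a location-only variance, (a) holds with $\log\mathbb E$ in place of $\mathbb E\log$.

(c) Fix $\varepsilon>0$. Suppose that, along a subsequence, $\langle v,Jv\rangle\le n^{-\varepsilon}\|v\|^2$ on a subspace of dimension at least $\varepsilon M$ whenever $\|f_0\|_\infty\le\tau$. Then $\mathcal K_n\to\infty$ along that subsequence.

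*Proof.* Let $\ell(t)=\min\{t^2,\log^2n\}$. By Assumption 2, both $\ell(\Delta)/U$ and $\Gamma/U$ are bounded by $n^{o(1)}$ and are $n^{1/2+o(1)}$-Lipschitz in $r$. By Lemma 1, exchanging $r_C$ and $r'$ changes their expectations by $o(1)$.

Evaluate the heads at $r'$ and condition on $(f_0,r',x_*)$. Then $U$ is fixed, and $\Delta$ is Gaussian with variance at least $(M/m)\Gamma$. Centering a Gaussian or reducing its variance makes its absolute value stochastically smaller. For large $n$, the conditional mean of $\ell(\Delta)$ is therefore at least $c_n\Gamma$, where
$$c_n=(M/m)\,\mathbb E\min\{Z^2,\log n\}\to a^{d_x}.$$
Returning to $r_C$ and using (10),
$$\mathcal K_n\ge\tfrac12\mathbb E\big[\log U+c_n\Gamma(x_*)/U-1\big]-o(1).$$
Minimizing over $U$ gives (a). For a location-only variance, $U$ is independent of $f_0$ given $x_*$. Averaging $\Gamma$ before minimizing gives (b).

For (c), let $P$ be the spectral projection of $J$ for $[0,n^{-\varepsilon}]$. It has rank at least $\varepsilon M$ by the min–max principle. By (4), $\|PD_x\|^2\ge\varepsilon/2$ on a set of measure at least $\varepsilon/2$. On that set $\Gamma=\log n$ for large $n$, and (a) applies. $\square$

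### A.4 Proof of Theorem 1 (Exact Affine Tradeoff)

For the upper bounds, apply Proposition 1 with $g(y)=y$. Let $a\downarrow1$ and $\omega\uparrow\min\{\gamma-1,1\}$, keeping $(1+\omega)a^{d_x}\le\gamma$.

For the lower bounds, take $\gamma<2$ and $0<a'<a<1$. Pass to a subsequence along which $\mathcal K_n$ tends to its lower limit, which we may assume finite.

**Invisible directions.** Every $w\in W$ has the form $\phi(x)+\psi(x)y$ with scalar $\phi,\psi$. The deterministic space
$$E=\{(\xi,\zeta)\in V_{a'}\times V:\ \langle\xi,\phi\rangle+\langle\zeta,\psi\rangle=0\text{ for all }w\in W\}$$
has dimension at least $\dim V_{a'}+M-d-1$.

In $L^2(P_{f_0})$, the squared norm of $w$ is $\|\phi+\psi f_0\|^2+\|\psi\|^2$. For any $(\xi,\zeta)\in E$, its inner product with $v(x)(y-f_0(x))$ is
$$\langle\psi,v\rangle=\langle\psi,\ v-\zeta+f_0\xi\rangle-\langle\phi+\psi f_0,\ \xi\rangle .$$
By Cauchy–Schwarz and (11),
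$$\langle v,Jv\rangle\le\|v-\zeta+f_0\xi\|^2+\|\xi\|^2. \tag{12}$$

Split $E=E_+\oplus E_-$ so that the form $\|\zeta\|^2-\eta^{-1/2}\|\xi\|^2$ is positive definite on $E_+$ and negative semidefinite on $E_-$. On $E_+$, the map $(\xi,\zeta)\mapsto\zeta$ is injective. When $\|f_0\|_\infty\le\tau$, inequality (12) gives $\langle\zeta,J\zeta\rangle\le(1+\tau^2)\eta^{1/2}\|\zeta\|^2$ there. Lemma 2(c) forces $\dim E_+=o(M)$.

On $E_-$, the map $(\xi,\zeta)\mapsto\xi$ is injective. Let $P$ project onto its image and put $t_x=\|PD_x\|^2\in[0,1]$. By (4),
$$\liminf\int t_x\,dx\ge1+(a'/a)^{d_x}-\gamma a^{-d_x}. \tag{13}$$

**Variance at a target.** Write $f_0=f_{\rm lo}+f_{\rm hi}$ with $f_{\rm lo}=\Pi_{a-a'}f_0$. Outside a negligible event, $\|f_0\|_\infty\le\tau$ and $\|f_{\rm hi}\|_\infty\le1/\log n$.

Fix $x$ with $t_x>0$. Take the pair $(\xi,\zeta)\in E_-$ with $\xi=PD_x/\sqrt{t_x}$, so that $\|\xi\|=1$ and $\|\zeta\|\le\eta^{-1/4}$. If $t_x=0$, take the zero pair. Define
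$$q=\zeta-\Pi(f_0\xi),\qquad s=\langle D_x,q\rangle,\qquad v=D_x+sq.$$
Since $f_{\rm lo}\xi\in V$, outside the negligible event we have $\|(I-\Pi)(f_0\xi)\|\le1/\log n$ and $\|q\|\le\eta^{-1/4}+\tau$. Applying (12) with $(s\xi,s\zeta)$ gives
$$\langle v,(J+\eta I)v\rangle\le1+s^2\|(I-\Pi)(f_0\xi)\|^2+s^2+\eta\|v\|^2\le(1+o(1))(1+s^2).$$
On the other hand, $\langle D_x,v\rangle=1+s^2$. By Cauchy–Schwarz, uniformly in $x$ and outside the negligible event,
$$\Gamma(x)\ge(1-o(1))\min\{1+s^2,\ \log n\}.$$

**Averaging over the prior.** By (4), $\langle D_x,f_{\rm lo}\xi\rangle=\sqrt{t_x}\,f_{\rm lo}(x)$. Thus
$$s=\langle D_x,\zeta\rangle-\sqrt{t_x}\,f_{\rm lo}(x)-\langle D_x,f_{\rm hi}\xi\rangle .$$
The first term is deterministic and the other two are independent Gaussians. So $s$ is Gaussian with variance at least $t_x\kappa_n$, where $\kappa_n=\operatorname{Var}f_{\rm lo}(x)\to\kappa$. Hence $s^2$ stochastically dominates $t_x\kappa_nZ^2$. Uniformly in $x$,
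$$\mathbb E\log\Gamma(x)\ge\mathbb E\log(1+t_x\kappa Z^2)-o(1),\qquad\log\mathbb E\,\Gamma(x)\ge\log(1+t_x\kappa)-o(1).$$
For $t\in[0,1]$ and $z\ge0$, concavity gives $\log(1+tz)\ge t\log(1+z)$. Insert these bounds and (13) into Lemma 2(a,b), and let $a',a\uparrow1$. $\square$

### A.5 Proof of Theorem 2 (General Encoders)

If $\gamma<1$, choose $a<1$ with $a^{d_x}>\gamma$. Since $\operatorname{rank}J\le d+1$, Lemma 2(c) gives $\mathsf K(\gamma)=\infty$. Theorem 1 gives $\mathsf K(\gamma)=0$ for $\gamma\ge2$. Now let $1<\gamma<2$.

**Upper bounds.** Proposition 1 with $g=\exp$ gives $\mathsf K(\gamma)\le(2-\gamma)/2$. For the strict inequality, (1) gives
$$\rho_{\sinh(by)/b}(t)=1+t^2-\tfrac23b^2t^4+O\big(b^4(1+t^6)\big)$$
uniformly in $t$. By concavity of the logarithm,
$$\mathbb E\log\rho_{\sinh(by)/b}(\sqrt\kappa Z)\le\mathbb E\log(1+\kappa Z^2)-\tfrac23b^2\,\mathbb E\frac{\kappa^2Z^4}{1+\kappa Z^2}+O(b^4).$$
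For small $b$, Proposition 1 and Theorem 1 give $\mathsf K(\gamma)<\mathsf K_{\rm aff}(\gamma)$.

**Lower bound.** Let $v_1,\dots,v_M$ be an orthonormal basis of $V$. By (11),
$$\mathcal D(\bar f):=M-\operatorname{tr}J_{\bar f}=\sum_k\operatorname{dist}^2_{L^2(P_{\bar f})}\big(v_k(x)(y-\bar f(x)),\ W\big).$$
Put $t=3/4$ and $z=y-\bar f(x)$, and let $\varphi$ and $\bar\Phi$ be the standard normal density and tail. Both $P_{\bar f+t}$ and $P_{\bar f-t}$ dominate the measure $\nu=\varphi(|z|+t)\,dx\,dz$. The parallelogram law gives
$$\mathcal D(\bar f+t)+\mathcal D(\bar f-t)\ge2\sum_k\big[\operatorname{dist}^2_{L^2(\nu)}(zv_k,W)+\operatorname{dist}^2_{L^2(\nu)}(tv_k,W)\big].$$
The $2M$ functions $zv_k$ and $tv_k$ are orthogonal in $L^2(\nu)$. Their squared norms are
$$2\big[(1+t^2)\bar\Phi(t)-t\varphi(t)\big]=0.256\ldots\qquad\text{and}\qquad2t^2\bar\Phi(t)=0.254\ldots,$$
and both exceed $1/4$. By Bessel's inequality, the squared distances from $2M$ orthonormal vectors to $W$ sum to at least $2M-d-1$. Hence
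$$\mathcal D(\bar f+t)+\mathcal D(\bar f-t)\ge\tfrac12(2M-d-1). \tag{14}$$

Write $f_0=f_\perp+\vartheta$, where the constant Fourier coefficient $\vartheta\sim\mathcal N(0,\lambda_0-o(1))$ is independent of $f_\perp$ and has density $\pi$. Apply (14) at $\bar f=f_\perp+\theta$ and integrate over $\theta$ against $\min\{\pi(\theta+t),\pi(\theta-t)\}$. This gives
$$\mathbb E\,\mathcal D(f_0)\ge\tfrac14(2M-d-1)\,\mathbb P(|\vartheta|>t).$$

Finally, $\langle D_x,(J+\eta I)^{-1}D_x\rangle\ge(\langle D_x,JD_x\rangle+\eta)^{-1}$. For large $n$ this implies $\log\Gamma(x)\ge1-\eta-\langle D_x,JD_x\rangle$. By (4), $\int\log\Gamma\ge\mathcal D(f_0)/M-\eta$. Apply Lemma 2(a) and let $a\uparrow1$. $\square$

### A.6 Proof of Theorem 3 (The Optimal Inflation Is $e$)

**Lemma 3.** For every $0<\Lambda<e$ there is a finite set $\Theta\subset\mathbb R$ with the following property. Let $w$ be a measurable function from $\mathbb R$ to a separable Hilbert space, of at most exponential growth, and let $F(\theta)=\mathbb E\,w(\theta+Z)$. If
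$$\mathbb E\|w(\theta+Z)\|^2\le\Lambda\|F'(\theta)\|^2\qquad\text{for all }\theta\in\Theta, \tag{15}$$
then $w=0$ almost everywhere.

*Proof.* Let $\mathrm{He}_j$ be the probabilists' Hermite polynomials. Since $F^{(j)}(\theta)=\mathbb E[w(\theta+Z)\mathrm{He}_j(Z)]$, Parseval's identity turns (15) into
$$\sum_{j\ge0}\frac{\|F^{(j)}(\theta)\|^2}{j!}\le\Lambda\|F'(\theta)\|^2. \tag{16}$$
Suppose every finite set $\Theta\ni0$ admits a nonzero solution. Normalize it so that $F(\theta)=\sum_{k\ge0}c_k\theta^k/\sqrt{k!}$ with $\sum_k\|c_k\|^2=1$. Then (16) at $0$ gives $\|c_1\|^2\ge1/\Lambda$.

Consider the positive semidefinite matrices $(K_{kl})_{k,l\ge0}$ with trace at most $1$ and $K_{11}\ge1/\Lambda$. They form a compact set under entrywise convergence. Each is the Gram matrix of a sequence $(c_k)$ and so defines an entire function $F$. For fixed $j$ and $\theta$, we have $\|F^{(j)}(\theta)\|^2=\alpha^\top K\alpha$ with a fixed $\alpha\in\ell^2$. This is continuous in $K$, because $\|K\|_{\rm op}\le1$. Thus (16) defines a closed subset for each $\theta$. By the finite intersection property, some $F$ with $F'(0)\ne0$ satisfies (16) for *all* real $\theta$.

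For this $F$ we have $\|F''\|\le\sqrt{2\Lambda}\,\|F'\|$. By Grönwall's inequality, $F'$ grows at most exponentially. By (16), so do $F$ and each of its derivatives.

Let $p$ be a positive integer and $\theta\sim\mathcal N(0,p)$. Expand $F(\theta)=\sum_kb_k\mathrm{He}_k(\theta/\sqrt p)/\sqrt{k!}$. Gaussian integration by parts and Parseval's identity give
$$\frac{\mathbb E\|F^{(j)}(\theta)\|^2}{j!}=\sum_k\binom kjp^{-j}\|b_k\|^2 .$$
Taking expectations in (16) yields
$$\sum_k(1+1/p)^k\|b_k\|^2\le\Lambda\sum_k\frac kp\|b_k\|^2,$$
and the right side is finite and positive. Bernoulli's inequality, which holds for all integer exponents, gives $(1+1/p)^{k-p}\ge k/p$. Therefore $\Lambda\ge(1+1/p)^p$. Letting $p\to\infty$ contradicts $\Lambda<e$. $\square$

**Upper bounds.** Use the construction of A.2 with $a>1$, $\omega=0$ and $g=\exp$. Fix $f$, and choose $\chi_n\in V_{a-1}$ converging uniformly to the continuous function $1/G'(f)$. For unit $v\in V_1$ we have $\chi_nv\in V$, and
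$$H(\chi_nv)-v=\Pi\big[(G'(f)\chi_n-1)v\big]\to0$$
uniformly in $v$. Hence $\|H^{-1}v-v/G'(f)\|\to0$ uniformly, and (9) gives $\sup_vN(v)\le e+o(1)$. The conditional mean square of the linearization remainder is $o(1/n)$ in probability. Thus $\mathsf I(\gamma)\le e$ for $\gamma>1$.

With $\omega=1$, the encoder is affine and $N(v)=1+\|(I-\Pi)(fv)\|^2\to1$ uniformly over unit $v\in V_1$. Thus $\mathsf I(\gamma)\le\mathsf I_{\rm aff}(\gamma)\le1$ for $\gamma>2$.

**From inflation to information.** Suppose a regular sequence has inflation at most $\Lambda_0$. Fix $\Lambda>\Lambda_0$ and $a<1$. We claim that
$$\mathbb P(J\succeq\Lambda^{-1}I)\to1. \tag{17}$$
Let $\Omega$ be the complementary event. On $\Omega$, choose measurably a unit eigenvector $v=v(f_0)$ of $J$ with eigenvalue below $1/\Lambda$. Let $\ell(t)=\min\{t^2,L\}$, with the constant $L$ so large that $\mathbb E\,\ell(\sqrt\Lambda Z)>\Lambda_0$. Consider
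$$\mathbb E\big[1_\Omega\,\ell\big(\sqrt n\,\langle\hat\mu(r_C,\cdot)-f,\ v\rangle\big)\big].$$
Given $(f_0,u)$, the law of the context depends only on $f$. Definition 2 therefore bounds this expectation by $\Lambda_0\mathbb P(\Omega)+o(1)$.

Replacing $r_C$ by $r'$ changes the expectation by $o(1)$. By Lemma 1, the argument of $\ell$ is then Gaussian given $(f_0,r')$, with variance at least $(\Lambda^{-1}+\eta)^{-1}$. So the expectation is at least $\mathbb P(\Omega)\,\mathbb E\,\ell(\sqrt\Lambda Z)-o(1)$. This proves (17). Since $J\preceq I$, it also shows that $\mathsf I(\gamma)\ge1$.

**One feature that is efficient at several levels.** Let $\Theta$ be a finite set with $|\Theta|\ge2$. Suppose that $\gamma<|\Theta|/(|\Theta|-1)$, and take $a<1$ close enough to $1$ that $\gamma<a^{d_x}|\Theta|/(|\Theta|-1)$.

For fixed $\theta$, the density of the law of $f_0+\theta$ with respect to that of $f_0$ has bounded second moment $\exp(\theta^2/(\lambda_0-o(1)))$. By (17), for large $n$ there is therefore a bounded $\bar f$ with $J_{\bar f+\theta}\succeq\Lambda^{-1}I$ for all $\theta\in\Theta$.

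Let $W_\theta\subset W$ consist of the projections in (11) at $\bar f+\theta$, as $v$ ranges over $V$. It has dimension $M$. Regard $w\in W$ as the $L^2(\mathcal X)$-valued function $z\mapsto w(\cdot,\bar f(\cdot)+z)$, and define $F$ as in Lemma 3. If $w\in W_\theta$ is the projection associated with $v$, its norm $\|w\|_\theta$ in $L^2(P_{\bar f+\theta})$ satisfies $\|w\|_\theta^2\ge\|v\|^2/\Lambda$ and
$$\|w\|_\theta^2=\langle F'(\theta),v\rangle\le\sqrt\Lambda\,\|F'(\theta)\|\,\|w\|_\theta .$$
So $w$ satisfies the inequality in (15) at $\theta$. Since $\dim W\le d+1$, for large $n$,
$$\dim\bigcap_{\theta\in\Theta}W_\theta\ge|\Theta|M-(|\Theta|-1)(d+1)>0.$$
Hence some nonzero $w\in W$ satisfies (15) on all of $\Theta$.

**Conclusion.** Given $\Lambda_0<e$, choose $\Lambda\in(\Lambda_0,e)$ and the set $\Theta$ of Lemma 3, enlarged if necessary to have two points. By the previous step, no regular sequence with $\gamma<|\Theta|/(|\Theta|-1)$ has inflation at most $\Lambda_0$. Together with the upper bound, this gives $\lim_{\gamma\downarrow1}\mathsf I(\gamma)=e$.

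For affine encoders with $\gamma<2$, take any finite $\Lambda>\Lambda_0$ and $\Theta=\{0,3\sqrt\Lambda\}$. A nonzero $w=\phi+\psi y$ satisfying (15) has $\psi\ne0$ and $F(\theta)=F(0)+\theta\psi$. At both points of $\Theta$, (15) gives $\|F(\theta)\|\le\sqrt\Lambda\,\|\psi\|$. The triangle inequality then gives $3\sqrt\Lambda\le2\sqrt\Lambda$, which is false. Hence $\mathsf I_{\rm aff}(\gamma)=\infty$. $\square$
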